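# Spectral Compressed Sensing of Random Damped Signals from $(2+\varepsilon)r$ Samples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrally sparse signal (SSS) with $r$ damped components has $2r$ complex parameters. Prony's method finds them from $2r$ consecutive samples, whereas known guarantees for efficient recovery from $m$ randomly placed samples of a length-$n$ signal require $m$ to be at least of order $r\log n$. We close this gap for one-dimensional random damped signals. The frequencies are independent and uniform, and the amplitudes are polynomially bounded above and below. The damping factors are independent, with a known density comparable to the uniform one on an interval of length $\Gamma/n$, where $\log^{21}n\le\Gamma=O(m)$. For every fixed $\varepsilon>0$, a polynomial-time algorithm recovers such a signal to any accuracy from $m\ge(2+\varepsilon)r$ noiseless uniformly random samples, with probability tending to one as $n\to\infty$. If $m<2r$ and the amplitudes have a density, no method recovers even one missing entry exactly. The algorithm tolerates noise that is exponentially small in $\Gamma$, and for $m\le3r$ this sensitivity is unavoidable in the amplitudes. The proof rests on a weighting of the samples under which damping becomes a form of spatial coupling.

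## I. Introduction

Sums of damped complex sinusoids describe measurements in spectroscopy, radar and system identification. Spectral compressed sensing asks for such a signal when only a random subset of its entries is available. Its basic question is how large the model order $r$ may be for a given number $m$ of samples. Counting parameters gives $r\le m/2$. Prony's method [1] attains this bound, but it needs the samples to form an arithmetic progression.

For random samples the question has mostly been studied through phase transition experiments. Yao and Dai [2] proposed a low-rank projected proximal gradient (LPPG) method, one of whose aims is to reach higher model orders with fewer samples. For $n=63$ and sampling ratio $0.9$, it recovers 25 undamped or 22 damped components, while the parameter count allows 28. At ratio $0.5$ the corresponding numbers are 9, 8 and 15. They find that damped signals need more samples than undamped ones. They also find that the weights placed on the samples matter most in the damped case.

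We determine how far any efficient method can push the damped phase transition for large $n$. The curve can be moved all the way to $r=m/2$, and the damping is what makes our method work.

### A. Related Gridless Work

*Convex approach:* Atomic norm minimization recovers separated undamped sinusoids with random signs from about $r\log r\log n$ random samples [3]. Nuclear norm minimization of the Hankel matrix needs $O(r\log^4n)$ samples under an incoherence condition [4].

*Non-convex approach:* Projected gradient descent [5] and fast iterative hard thresholding [6] have guarantees of order $r^2$ times logarithms, with factors depending on incoherence and conditioning. The analysis of LPPG [2] concerns convergence to critical points. The recent methods in [7], [8] are linear in $r$ up to logarithms and conditioning, but use Gaussian measurements. Algorithms that assume no frequency gap [9] choose their own sampling times and use polynomially many in $r$. Prony-type methods reach the parameter count on prescribed patterns [1], [10].

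*Spatial coupling:* On a grid, message passing reaches the information-theoretic limit when the sensing matrix is a specially designed band-diagonal Gaussian matrix [11], [12]. Javanmard and Montanari [13] carried this idea to sampling by replacing point samples with Gabor coefficients, and supported it numerically. That work is the closest in spirit to ours. Decoding in order of exponentially decreasing power is also familiar from superposition codes [14]. Here the measurements are ordinary uniformly random samples, and the band structure comes from the signal.

### B. Our Contributions

All results concern the random model (A1)–(A3) of Section II.

1. **Recovery at the parameter count.** A polynomial-time method succeeds with high probability from $(2+\varepsilon)r$ samples (Theorem 1). No separation or incoherence is assumed, and $r$ need not be known. To our knowledge, this is the first such guarantee for uniformly random samples with $m=O(r)$.
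2. **A sharp phase transition.** Exact recovery fails for $m<2r$ when the amplitudes have a density (Theorem 2). For the one-dimensional damped test signals of [2], at any fixed sampling ratio, the computational and information-theoretic thresholds therefore coincide asymptotically.
3. **Conditioning near the square case.** We bound the smallest singular value of a weighted, randomly subsampled confluent Vandermonde matrix whose aspect ratio is arbitrarily close to one (Proposition 1).

The results are asymptotic, with very large constants, and they concern precise data. They do not cover undamped signals or heavy noise, and they are not statements about LPPG itself.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a sequence $F$, $\|F\|_S^2=\sum_{t\in S}|F(t)|^2$. Polynomials are identified with their coefficient vectors. The symbol $y$ always means $t/n$.

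The parameters $\varepsilon\in(0,1]$ and $\kappa\ge1$ are fixed. Positive constants $c,C$ depend only on them. Asymptotic notation refers to $n\to\infty$ and is uniform in everything else. "With high probability" (w.h.p.) means with probability $1-O(\Gamma^{-1/10}\log^2n)$, which tends to one under (A2).

### D. Organization

Section II gives the model and the weighted formulation. Section III presents the method and the main theorem, and Section IV its cost. Section V gives the converse results. Section VI concludes, and Section VII contains the proofs.

## II. The Weighted Formulation

Consider
$$x_t=\sum_{k=1}^rb_ke^{(\mathrm i2\pi f_k-\tau_k)t},\qquad 0\le t<n,$$
under the following assumptions.

**(A1)** The $f_k$ are uniform on $[0,1)$, and $\tau_k=\tau_0+\gamma_k/n$ with $\tau_0\ge0$ known. The $\gamma_k$ have a known distribution function $G$ on $[0,\Gamma]$, with density between $1/(\kappa\Gamma)$ and $\kappa/\Gamma$. All these variables are independent.

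**(A2)** $\log^{21}n\le\Gamma\le\kappa m$.

**(A3)** $n^{-\kappa}\le|b_k|\le n^\kappa$. The set $\Omega$ is a uniformly random $m$-subset of $\{0,\dots,n-1\}$, independent of all signal parameters.

We observe $s_t=x_t+e_t$ for $t\in\Omega$, where the noise is arbitrary subject to $|e_t|\le\nu e^{-\tau_0t}$.

**Remark 1.** The one-dimensional damped signals in [2] have $1/\tau_k$ uniform on $[8,16]$. At a fixed sampling ratio $S_p=m/n$ and for large $n$, they satisfy (A1)–(A3) with $\tau_0=1/16$, $\Gamma=n/16$ and $\kappa=\max\{2,1/(16S_p)\}$. The model also allows much weaker damping, with all decay times at least $n/\log^{21}n$.

After multiplying $s_t$ by $e^{\tau_0t}$ we may assume $\tau_0=0$, and we do so except in the statement of Theorem 1. Then
$$x_t=\sum_kb_ke^{\omega_ky},\qquad\omega_k=\mathrm i2\pi nf_k-\gamma_k .$$
Errors in $\omega_k$ are measured modulo $2\pi\mathrm in$. We call $z_k=e^{\omega_k/n}$ the nodes. Put
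$$\eta=\varepsilon/20,\qquad\lambda=\Gamma^{3/5}.$$
By (A2), $\sqrt\Gamma\log^2n=o(\lambda)$. In particular, every fixed power of $n$ is $e^{o(\lambda)}$.

We assign to each damping value a time
$$T(\gamma)=\eta+(1-2\eta)(1-G(\gamma)),\qquad0\le\gamma\le\Gamma,$$
and extend $T$ continuously to $\mathbb R$ with slope $-1/\Gamma$. Define
$$\psi(\gamma)=-\int_0^\gamma T,\qquad\varphi(y)=\min_{\gamma\in\mathbb R}\{\gamma y+\psi(\gamma)\}.$$
Then $\varphi\le0$, and $\varphi'=T^{-1}$ has slope between $-C\Gamma$ and $-c\Gamma$. The function $\Delta(y,\gamma)=\gamma y+\psi(\gamma)-\varphi(y)$ is nonnegative and vanishes at $y=T(\gamma)$. Hence
$$c\Gamma(y-T(\gamma))^2\le\Delta(y,\gamma)\le C\Gamma(y-T(\gamma))^2.\tag{1}$$

Our data fidelity term is
$$\sum_{t\in\Omega}e^{2\varphi(y)}|s_t-x_t|^2.\tag{2}$$
Under this weight the signal reads
$$e^{\varphi(y)}x_t=\sum_kb_ke^{\psi(\gamma_k)}v_k(t),\qquad v_k(t)=e^{\varphi(y)-\psi(\gamma_k)+\omega_ky},$$
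with $|v_k(t)|=e^{-\Delta(y,\gamma_k)}\le1$. This has two effects.

1. **Localization.** By (1), $v_k$ is a pulse of width about $n/\sqrt\Gamma$ centered at $nT(\gamma_k)$. The centers are uniform on $[\eta n,(1-\eta)n]$, so the components share the samples evenly.
2. **Ordering.** The factors $e^{\psi(\gamma_k)}$ decrease exponentially in $\gamma_k$. Weakly damped components can thus be fitted while the others are still unknown.

The first effect leads to the following bound on the Jacobian of the model.

**Proposition 1.** *Assume (A1)–(A3) and $m\ge(2+\varepsilon)r$. W.h.p., for all $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb C^r$, the sequence*
$$F(t)=\sum_k(\alpha_k+\beta_ky)v_k(t)\tag{3}$$
*satisfies $\|F\|_\Omega\ge e^{-\lambda}\|(\boldsymbol\alpha,\boldsymbol\beta)\|$.*

The loss $e^\lambda$ is far smaller than the range $e^{c\Gamma}$ of the weighted amplitudes. The method uses this difference.

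## III. A Damping-Ordered Peeling Method

Divide the components into layers
$$S_j=\{k:(j-1)\lambda\le\gamma_k<j\lambda\}.$$
Almost surely these are empty unless $1\le j\le J:=\lceil\Gamma/\lambda\rceil$. Iteration $j$ detects layer $j$ and then refits all layers found so far. Set
$$J_1=\lceil5/\eta\rceil,\qquad J_2=\lceil3(J_1+2)/\eta\rceil,\qquad\Lambda=J_2\lambda,\qquad\delta=e^{-\eta\Lambda/3}.$$
For $\gamma\ge0$ let $\chi(\gamma)=-\int_0^\gamma\max\{T,\eta\}$. This function equals $\psi$ on $[0,\Gamma]$, and $-(1-\eta)\le\chi'\le-\eta$.

The two steps of iteration $j$ will establish the following properties.

**(D$_j$)** The detection step returns exactly one estimate $\hat\omega_k$ for each $k\in S_j$ and no others, with $|\hat\omega_k-\omega_k|\le e^{-J_1\lambda}$.

**(P$_j$)** After iteration $j$, every $k$ in layers $1,\dots,j-J_1$ satisfies
$$\max\{|\hat\omega_k-\omega_k|,|\hat b_k-b_k|\}\le e^{2\lambda+\chi(j\lambda)-\chi(\gamma_k)}.$$

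### A. The Detection Step

Detection always uses the same early window. Put $t_c=\lfloor3\eta n/8\rfloor$ and $L=\lfloor\eta n/20\rfloor$, so that $|t-t_c|\le2L$ implies $\eta/4\le y\le\eta/2$. For observed $t$ with $|t-t_c|\le L$, form
$$g_t=e^{j\lambda y}\Big(s_t-\sum_{k\in S_1\cup\dots\cup S_{j-J_2}}\hat b_ke^{\hat\omega_ky}\Big),$$
and set $g_t=0$ elsewhere. Going backward in time, errors in weakly damped components grow more slowly than strongly damped components do. As a result, only a bounded number of layers are visible in $g$.

Define the tapered Hankel operator
$$[\mathcal Gg]_{pq}=w_pw_qg_{t_c+p+q},\qquad w_p=e^{-2\Lambda p^2/L^2},\qquad|p|,|q|\le L.$$
For $|a|\le L$, let $\boldsymbol W_a$ be the matrix of unit Frobenius norm that is proportional to $w_pw_q$ on $p+q=a$ and zero elsewhere. Let $\mathcal Q$ project onto the orthogonal complement of $\{\boldsymbol W_a:|a|\le L,\ t_c+a\notin\Omega\}$. Solve
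$$\hat{\boldsymbol X}\in\arg\min\{\|\boldsymbol X\|_*:\|\mathcal Q\boldsymbol X-\mathcal Gg\|_F\le n\delta\}.\tag{4}$$

The nodes are read off by a root-finding variant of the Capon and MUSIC estimators [15], [16]. Let $D=\lfloor n\Gamma^{-3/10}\rfloor$ and $\delta_1=n^3\delta$, and let $\hat H_{pq}=\hat X_{pq}/(w_pw_q)$ for $0\le p,q\le D$. Define the row of polynomials
$$\boldsymbol Q(z)=[1,z,\dots,z^D]\,(\boldsymbol I+\delta_1^{-2}\hat{\boldsymbol H}^{\mathsf H}\hat{\boldsymbol H})^{-1/2}.$$
Among the roots of its entries, accept those with
$$0<n\log|z|\le\lambda,\qquad\|\boldsymbol Q(z)\|\le\delta e^\lambda.\tag{5}$$
Keep a maximal $n^{-4}$-separated set of accepted roots, and return $\hat\omega=n\log z-j\lambda$ for each.

**Proposition 2.** *Assume (A1)–(A3) and $m\ge(2+\varepsilon)r$. W.h.p., for all $j\le J$, all $\nu\le e^{-\Gamma}$ and all admissible noise, (P$_{j-1}$) implies (D$_j$).*

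### B. The Subspace Projection Step

Like the projection step of LPPG, the second step solves a least-squares problem on the current subspace. Here the subspace is the tangent space of the exponential model, and the norm is (2):
$$\min_{\boldsymbol\alpha,\boldsymbol\beta}\ \sum_{t\in\Omega}e^{2\varphi(y)}\Big|s_t-\sum_{k\in S_1\cup\dots\cup S_j}(\alpha_k+\beta_ky)e^{\hat\omega_ky}\Big|^2.\tag{6}$$
For $k$ in layers $1,\dots,j-J_1$ we make the Gauss–Newton update
$$\hat b_k\leftarrow\alpha_k,\qquad\hat\omega_k\leftarrow\hat\omega_k+\beta_k/\alpha_k.\tag{7}$$
The more recent layers take part in (6) but keep their detected values.

**Proposition 3.** *Let $n$ be large, and assume (A1)–(A3) and the conclusion of Proposition 1. If $\nu\le e^{\chi(j\lambda)}$, then (P$_{j-1}$) and (D$_1$), …, (D$_j$) imply (P$_j$).*

### C. Algorithm and Convergence

**Algorithm 1** (Damping-ordered peeling).

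*Input:* $n$, $\Omega$, the samples, $G$, $\tau_0$, $\varepsilon$ and $\nu$.

For $j=1,2,\dots$, while $e^{\chi(j\lambda)}\ge\nu$:

1. If $j\le J$, detect layer $j$ by (4) and (5).
2. Solve (6) and apply (7).

*Output:* the pairs $(\hat b_k,\hat\omega_k)$ and the signal $\hat{\boldsymbol x}$ that they generate.

**Theorem 1.** *Assume (A1)–(A3) and $m\ge(2+\varepsilon)r$. With probability $1-O(\Gamma^{-1/10}\log^2n)$, the following holds for every $0<\nu\le e^{-\Gamma}$ and all noise with $|e_t|\le\nu e^{-\tau_0t}$. Algorithm 1 returns exactly $r$ components, and after relabeling,*
$$|\hat b_k-b_k|\le e^\Gamma\nu,\qquad|\hat\omega_k-\omega_k|\le e^\Gamma\nu,\qquad|\hat x_t-x_t|\le e^\Gamma\nu e^{-\tau_0t}$$
*for all $k$ and all $0\le t<n$.*

**Remark 2.** The event in Theorem 1 does not depend on $\nu$. For noiseless data, the output therefore converges to $\boldsymbol x$ as $\nu\to0$.

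## IV. Computational Complexity Analysis

There are at most $\log(1/\nu)/(\eta\lambda)$ iterations, of which $J=\lceil\Gamma^{2/5}\rceil$ include detection.

- **Detection step:** one semidefinite program of size $O(n)$, one inverse square root, and the roots of $D+1$ polynomials of degree at most $D$.
- **Subspace projection step:** one least-squares problem, costing $O(mr^2)$ operations.

Exact solutions are not needed. The proofs are unchanged if (4) is solved to within $\delta$ in objective value, if $\boldsymbol Q$ and its roots are computed to accuracy $\delta$, and if (6) is solved to accuracy $\nu$. The weights in (6) are needed only within a factor of two. Thus, provided $G$ can be evaluated efficiently, the running time is polynomial in $n$ and $\log(1/\nu)$.

For $\tau_0=0$, an output accuracy of $e^{-\Gamma}$ requires $O(\Gamma)$ bits per sample. This is polylogarithmic in $n$ at the weakest damping allowed. For the signals in Remark 1 the required precision is linear in $n$.

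## V. Optimality

The constant two in Theorem 1 cannot be lowered. The following statement makes the parameter count precise.

**Theorem 2.** *Assume (A1), and suppose that $(b_k)$ has a density on $\mathbb C^r$ conditionally on the nodes. Let $\Omega$ be any fixed set with $|\Omega|<2r$, and let $t\notin\Omega$. Every measurable function of the noiseless samples differs from $x_t$ with probability one.*

**Remark 3.** The one-dimensional damped signals of [2] satisfy the hypotheses of both theorems. Let $m/n\to S_p\in(0,1)$, and let $r/m$ converge. If the limit is below $1/2$, polynomial-time recovery to any accuracy succeeds with probability tending to one. If it is above $1/2$, exact recovery is impossible.

For the amplitudes, the factor $e^\Gamma$ is also optimal up to the constant in the exponent.

**Proposition 4.** *Assume (A1)–(A3), $\tau_0=0$ and $m\le3r$. W.h.p. there is $\boldsymbol d\in\mathbb C^r$ with $\|\boldsymbol d\|_\infty=1$ such that adding $\boldsymbol d$ to the amplitudes changes each observed sample by at most $re^{-\Gamma/(20\kappa)}$.*

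## VI. Conclusions

For one-dimensional random signals whose damping factors are spread as in (A1) and (A2), uniformly random samples are asymptotically as economical as consecutive ones. In both cases, about two samples per component are necessary and sufficient for efficient noiseless recovery.

The weights in (2) play a different role from those studied in [2]. Equal weights suit denoising under heavy white noise. For completion from precise data, strongly unequal weights localize each component and reveal an order in which to decode.

We leave open whether $\Gamma$ can be reduced to $O(\log n)$, which would give polynomial noise amplification. The undamped and multidimensional cases are not addressed here.

## VII. Proofs

Throughout, $n$ is large and $\tau_0=0$. Except with probability $O(1/n)$, the frequencies are pairwise $n^{-3}$ apart on the circle, and every $\gamma_k$ is at least $n^{-3}$ from the multiples of $\lambda$. We assume this. Since $|z_k|\ge e^{-\kappa}$, the nodes are then $2n^{-4}$ apart.

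Independent Bernoulli subsets of $\{0,\dots,n-1\}$ whose rates sum to at most $(1-\eta)m/n$ have, w.h.p., a union of size at most $m$. That union can be completed to a uniform $m$-subset. In each proof we may therefore assume that $\Omega$ contains such subsets.

We use two inequalities for independent random matrices $\boldsymbol X_i$ [17].

- *Chernoff:* If the $\boldsymbol X_i$ are positive semidefinite of size $d$, $\|\boldsymbol X_i\|\le R$ and $\sum\mathbb E\boldsymbol X_i=\theta\boldsymbol I$, then $\sum\boldsymbol X_i\succeq\theta\boldsymbol I/2$ except with probability $de^{-\theta/(8R)}$.
- *Bernstein:* Suppose that the $\boldsymbol X_i$ have mean zero and size at most $n^2$, that $\|\boldsymbol X_i\|\le R$, and that $\|\sum\mathbb E\boldsymbol X_i\boldsymbol X_i^{\mathsf H}\|$ and $\|\sum\mathbb E\boldsymbol X_i^{\mathsf H}\boldsymbol X_i\|$ are at most $\sigma^2$. Then $\|\sum\boldsymbol X_i\|\le C(\sigma\sqrt{\log n}+R\log n)$ except with probability $n^{-4}$.

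The first lemma is a simple case of the discretization of logarithmic potentials; see [18] for the general technique.

**Lemma 1.** *Let $\mu$ be a rotation-invariant probability measure on $\mathbb A_0=\{e^{-\kappa}\le|z|\le2\}$, and let $U(z)=\int\log|z-z'|\,d\mu(z')$. Let $P(z)=\prod_{i=1}^N(z-\vartheta_i)$. Suppose $\mu=N^{-1}\sum\mu_i$, where $\mu_i$ is a probability measure supported within distance $h\in[1/n,1]$ of $\vartheta_i$. Then for $z\in\mathbb A_0$,*
$$\log|P(z)|\le NU(z)+CNh\log n.$$
*If also $|z-\vartheta_i|\ge n^{-4}$ for all $i$, then $\log|P(z)|\ge NU(z)-CNh\log n$.*

*Proof.* On $\mathbb A_0$, $|z-z'|$ is at least a constant times the angular distance. Rotation invariance gives
$$\int\log\Big(1+\frac{2h}{|z-z'|}\Big)d\mu(z')\le Ch\log n,\qquad\mu\{z':|z-z'|\le3h\}\le Ch.$$
For the upper bound, integrate $\log|z-\vartheta_i|\le\log(|z-z'|+h)$ against $\mu_i$ and sum over $i$.

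For the lower bound, integrate
$$\log|z-z'|\le\log|z-\vartheta_i|+\log(1+h/|z-\vartheta_i|).$$
If $|z-\vartheta_i|\ge2h$, the last term is at most $\log(1+2h/|z-z'|)$. Otherwise $\mu_i$ is supported within $3h$ of $z$. There are at most $CNh$ such indices, and each contributes at most $C\log n$. ∎

The second lemma treats complete data.

**Lemma 2.** *Let $r=\lfloor m/(2+\varepsilon)\rfloor$. W.h.p., every sequence (3) satisfies $\|F\|_{\mathbb Z}\ge e^{-o(\lambda)}\|(\boldsymbol\alpha,\boldsymbol\beta)\|$.*

*Proof.* Let $\mu$ be the law of a node. Divide its support into $R=\lceil\sqrt\Gamma\rceil$ rings of equal mass. Divide each ring into $A=\lfloor r/(C_0R\log n)\rfloor$ equal sectors, where $C_0$ is a large constant. Each cell has mean count $r/(AR)\in[C_0\log n,2C_0\log n]$. W.h.p. no cell contains more than $(1+\eta)r/(AR)$ nodes. Put $N_c=\lceil2(1+\eta)r/(AR)\rceil$ and $N=ARN_c$. Then
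$$N\le2(1+2\eta)r\le(1-2\eta)n.$$
The cells have diameter at most $h=C(1/A+\sqrt\Gamma/n)$, and $Nh=O(\sqrt\Gamma\log n)$.

Fix $k$. Let $P$ be monic with exactly $N_c$ zeros in each cell. These include a double zero at each $z_l$ with $l\ne k$, and the remaining zeros are placed at least $n^{-4}$ from $z_k$. For $|z|=e^{-\gamma/n}$ with $\gamma\in[0,\Gamma]$, Jensen's formula gives $U(z)=-K(\gamma)/n$, where
$$K(\gamma)=\int\min\{\gamma,\gamma'\}\,dG(\gamma')=\int_0^\gamma(1-G).$$
By Lemma 1, $\log|P(z)|\le-(N/n)K(\gamma)+o(\lambda)$, with equality up to $o(\lambda)$ at $z_k$.

The function
$$\psi(\gamma)+(N/n)K(\gamma)=-\eta\gamma-(1-2\eta-N/n)K(\gamma)$$
is convex. Its slope at $\gamma_k$ is $-\sigma$ for some $\sigma\in[\eta,1-\eta-N/n]$. Let $u(z)$ be the multiple of $z^{\lfloor\sigma n\rfloor}P(z)$ with $u(z_k)=1$. A convex function lies above its tangent, so
$$|u(z)|\le e^{\psi(\gamma)-\psi(\gamma_k)+o(\lambda)}\qquad(|z|=e^{-\gamma/n},\ 0\le\gamma\le\Gamma).$$
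The same bound holds for $(z-z_k)u(z)$.

Let $\tilde u$ be either of these two polynomials. Its coefficients are supported in $[\eta n-1,(1-\eta)n+1]$. Apply Cauchy's estimate, with $\gamma$ the point of $[0,\Gamma]$ nearest to $T^{-1}(y)$. By (1),
$$|\tilde u_t|\le e^{\varphi(y)-\psi(\gamma_k)+o(\lambda)}.\tag{8}$$
Because of the double zeros,
$$\sum_t\tilde u_te^{\psi(\gamma_k)-\varphi(y)}F(t)=\alpha_k\tilde u(z_k)+\beta_kz_k\tilde u'(z_k)/n.$$
By (8), the left side has modulus at most $e^{o(\lambda)}\|F\|_{\mathbb Z}$. The choice $\tilde u=(z-z_k)u$ bounds $\beta_k$. The choice $\tilde u=u$ then bounds $\alpha_k$, since (8) gives $|z_ku'(z_k)|/n\le\sum_t|u_tz_k^t|\le e^{o(\lambda)}$. ∎

### A. Proof of Proposition 1

Adding independent nodes only strengthens the claim, so let $r=\lfloor m/(2+\varepsilon)\rfloor$. Let $\Omega$ contain independent Bernoulli sets $\Omega_1$ and $\Omega_2$, with rates $(1-2\eta)m/n$ and $\eta m/n$. The first set will control almost all coefficients, and the second will control the rest.

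**1) A determinant bound.** Put $r'=\lceil(1+\eta)r\rceil$. Since $(1-2\eta)^2(2+\varepsilon)>2(1+\eta)$, w.h.p. $\Omega_1$ has at least $2r'$ points in $[\eta n,(1-\eta)n]$. Also, w.h.p. its count in every interval is within $C\sqrt{m\log n}$ of the mean. Taking evenly spaced order statistics, we find $t_1>\dots>t_{2r'}$ in $\Omega_1$ such that $y_i=t_i/n$ obeys
$$\Big|y_i-\Big(1-\eta-(1-2\eta)\frac i{2r'}\Big)\Big|\le C\sqrt{\frac{\log n}m}.\tag{9}$$
Condition on $\Omega_1$, and draw $r'-r$ further independent nodes. Let $\boldsymbol V_k$ be the $2r'\times2$ matrix with rows $(v_k(t_i),y_iv_k(t_i))$. Put $\mathcal D=\det[\boldsymbol V_1,\dots,\boldsymbol V_{r'}]$.

Condition for the moment on the dampings, and label them in increasing order. Then $\mathcal D$ is a polynomial in the independent uniform variables $\xi_k=e^{\mathrm i2\pi f_k}$. In its Laplace expansion, giving rows $i,i'$ to block $k$ produces the factor
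$$\pm(y_i-y_{i'})\,e^{-\Delta(y_i,\gamma_k)-\Delta(y_{i'},\gamma_k)}\,\xi_k^{t_i+t_{i'}}.$$
The lexicographically highest monomial arises only once, by giving rows $2k-1,2k$ to block $k$ for every $k$. Jensen's formula, applied to one variable at a time, shows that the mean of $\log|\mathcal D|$ is at least the logarithm of the modulus of that coefficient. Thus
$$\mathbb E_\xi\log|\mathcal D|\ge-r'\log n-\sum_k\big(\Delta(y_{2k-1},\gamma_k)+\Delta(y_{2k},\gamma_k)\big).$$

Now $T(\gamma_k)$ is the $k$th largest of $r'$ independent uniform points of $[\eta,1-\eta]$. Its mean is $1-\eta-(1-2\eta)k/(r'+1)$, and its variance is at most $1/r'$. By (1), (9) and (A2), each $\Delta$ above has expectation at most $C\Gamma\log n/m\le C\log n$. Hence
$$\mathbb E\log|\mathcal D|\ge-Cr'\log n.\tag{10}$$

**2) Most blocks are far from the span of the others.** Return to the original labels. Project $\boldsymbol V_k$ orthogonally to the columns of $\boldsymbol V_1,\dots,\boldsymbol V_{k-1}$, and let $d_k$ be the product of the two singular values of the result. Then $|\mathcal D|=\prod d_k$ and $d_k\le2r'\le n$.

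The blocks are independent and identically distributed, and a further projection cannot increase singular values. So $\mathbb E\log(n/d_k)$ is nonnegative and nondecreasing in $k$. By (10),
$$\mathbb E\log(n/d_r)\le\frac{Cr'\log n}{r'-r+1}\le C\log n.$$

Discard the extra $r'-r$ nodes. For $k\le r$, define $d_k^*$ in the same way, but projecting orthogonally to all the other $r-1$ blocks. It has the law of $d_r$. Let $\mathcal B=\{k:d_k^*<e^{-\lambda/4}\}$. Markov's inequality gives $\mathbb E|\mathcal B|\le Cm\log n/\lambda$. Applying it again shows that, for any fixed $c_0>0$, w.h.p.
$$|\mathcal B|\le\frac{c_0m}{\sqrt\Gamma\log n}.\tag{11}$$

For $k\notin\mathcal B$, project the vector $(F(t_i))_i$ orthogonally to the other blocks. Since $\|\boldsymbol V_k\|\le\sqrt{2n}$, we obtain
$$\|(\alpha_k,\beta_k)\|\le\sqrt{2n}\,e^{\lambda/4}\|F\|_\Omega.\tag{12}$$

**3) The exceptional blocks.** Let $\mathcal V\subset\ell_2(\mathbb Z)$ consist of the sequences (3) that use only indices in $\mathcal B$. This space is independent of $\Omega_2$. We first prove a weighted version of a known pointwise bound for exponential sums; compare [19], [20].

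Fix $F_0\in\mathcal V$ and $t\in\mathbb Z$. Put $\ell=\lceil n/\sqrt\Gamma\rceil$ and
$$\tilde F(a)=F_0(t+a)\,e^{\varphi(y)+\varphi'(y)a/n-\varphi(y+a/n)}.$$
Since $\varphi'$ is $C\Gamma$-Lipschitz, $|\tilde F(a)|\le C|F_0(t+a)|$ for $|a|<\ell$. The sequence $\tilde F$ is a combination of sequences $\zeta^a$ and $a\zeta^a$, for at most $|\mathcal B|$ values of $\zeta$. The matrix $(\tilde F(p-q))_{0\le p,q<\ell}$ therefore has rank at most $2|\mathcal B|$, and its trace is $\ell F_0(t)$. The squared modulus of the trace is at most the rank times the squared Frobenius norm, so
$$|F_0(t)|^2\le C\frac{|\mathcal B|\sqrt\Gamma}n\|F_0\|_{\mathbb Z}^2.$$

Extend $\Omega_2$ to a Bernoulli subset of $\mathbb Z$, and apply the Chernoff inequality to the evaluation functionals on $\mathcal V$. By (11) with $c_0$ small, w.h.p. every $F_0\in\mathcal V$ satisfies
$$\frac{\eta m}{2n}\|F_0\|_{\mathbb Z}^2\le\|F_0\|_\Omega^2+\|F_0\|^2_{\mathbb Z\setminus[0,n)}.$$
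By (1), the last term is at most $e^{-c\Gamma}$ times the squared norm of the coefficients of $F_0$. Lemma 2 allows us to absorb it. Hence those coefficients have norm at most $e^{o(\lambda)}\|F_0\|_\Omega$.

For a general $F$, let $F_0$ be its part indexed by $\mathcal B$. By (12) and $|v_k|\le1$, we have $\|F_0\|_\Omega\le e^{\lambda/4+o(\lambda)}\|F\|_\Omega$. Together with (12), this gives $\|(\boldsymbol\alpha,\boldsymbol\beta)\|\le e^{\lambda/4+o(\lambda)}\|F\|_\Omega$. ∎

### B. Proof of Proposition 2

Call $k$ *active* at iteration $j$ if $j\lambda-\Lambda\le\gamma_k<j\lambda+2\Lambda$. Put
$$\zeta_k=e^{(\omega_k+j\lambda)/n},\qquad g_t^\circ=\sum_{k\text{ active}}b_k\zeta_k^t,\qquad\boldsymbol M=\mathcal Gg^\circ.$$
These objects are independent of $\Omega$. The active $\zeta_k$ are $2n^{-4}$ apart and lie in $\mathbb A=\{z:|\log|z||\le3\Lambda/n\}$.

**1) Filters for the active nodes.** Divide the unit circle into $A=\lceil m\Gamma^{-2/5}/\log n\rceil$ equal arcs. The expected number of active nodes with argument in a given arc is $O(\log n)$. W.h.p., for all $j$ and all arcs, this number is at most $N_c=\lceil C\log n\rceil$. In particular, there are at most
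$$B:=AN_c=O(m\Gamma^{-2/5})=o(D)$$
active nodes.

Fix $z\in\mathbb A$. Take a polynomial with $N_c$ zeros assigned to each arc. The zeros include all active nodes except one nearest to $z$. The remaining zeros lie on the arcs, at least $n^{-4}$ from $z$.

Apply Lemma 1 with $\mu$ uniform on the circle and $h=C(1/A+\Lambda/n)$. Here $U=\log^+|\cdot|$ and $Bh=O(\log n+\Gamma^{1/5})$. The polynomial thus has modulus at most $e^{o(\lambda)}$ on the circle and at least $e^{-o(\lambda)}$ at $z$. After scaling, we obtain $u_z$ of degree $B$ with
$$u_z(z)=1,\qquad\|u_z\|\le e^{o(\lambda)},\tag{13}$$
which vanishes at every active node except the nearest one.

**2) The matrix $\boldsymbol M$ is feasible.** Let $t$ be observed, with $|t-t_c|\le L$. The difference $g_t-g_t^\circ$ has three sources.

- A subtracted component has $j\lambda-\gamma_k>\Lambda$. By (P$_{j-1}$), its parameter errors are at most $e^{3\lambda-\eta(j\lambda-\gamma_k)}$. They are multiplied by at most $Cn^\kappa e^{(j\lambda-\gamma_k)\eta/2}$. These terms total at most $e^{3\lambda+o(\lambda)-\eta\Lambda/2}$.
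- Components with $\gamma_k\ge j\lambda+2\Lambda$ total at most $e^{o(\lambda)-\eta\Lambda/2}$, because $y\ge\eta/4$.
- The noise contributes at most $\nu e^{j\lambda\eta/2}\le e^{-\Gamma/2}$.

Since $\eta\Lambda/6>4\lambda$ and $\Lambda=o(\Gamma)$, we get $|g_t-g_t^\circ|\le\delta$.

For $|p+q|>L$ we have $w_pw_q\le e^{-\Lambda}$, so $|M_{pq}|\le e^{-\Lambda+\eta\Lambda/2+o(\lambda)}\le\delta$. Every entry of $\mathcal Q\boldsymbol M-\mathcal Gg$ therefore has modulus at most $\delta$, and $\boldsymbol M$ is feasible in (4).

**3) Completion.** We use Gross's golfing scheme [21]. We may assume $\boldsymbol M\ne0$, since otherwise $\hat{\boldsymbol X}=0$. On the antidiagonal $p+q=a$,
$$w_pw_q=e^{-\Lambda a^2/L^2}e^{-\Lambda(p-q)^2/L^2}.$$
For $|a|\le L$, at least $cL/\sqrt\Lambda$ of these entries are comparable to the largest one. Hence $\|\boldsymbol W_a\|^2\le\rho:=C\sqrt\Lambda/n$.

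Let $\boldsymbol M=\boldsymbol U\boldsymbol\Sigma\boldsymbol V^{\mathsf H}$ be a reduced SVD, of rank at most $B$. Let $\mathcal P$ project onto the tangent space at $\boldsymbol M$ of the matrices of the same rank. Then $\|\mathcal P\boldsymbol W_a\|_F^2\le2B\rho$.

Let $\Omega$ contain $\ell_0=\lceil3\log_2n\rceil$ independent Bernoulli sets $\Omega^{(i)}$ of rate $\theta=m/(2n\ell_0)$. Define
$$\mathcal R_i=\mathcal I+\sum_{|a|\le L}\big(\theta^{-1}\mathbf 1[t_c+a\in\Omega^{(i)}]-1\big)\boldsymbol W_a\langle\boldsymbol W_a,\cdot\rangle.$$
Its range lies in that of $\mathcal Q$. By our choice of parameters,
$$B\rho\log n/\theta=O(\Gamma^{-1/10}\log^2n)=o(1).$$
Bernstein's inequality gives
$$\|\mathcal P(\mathcal R_i-\mathcal I)\mathcal P\|\le\frac12,\qquad\|(\mathcal R_i-\mathcal I)\boldsymbol Z\|\le\frac{\|\boldsymbol Z\|_F}{4\sqrt B}\tag{14}$$
for any $\boldsymbol Z=\mathcal P\boldsymbol Z$ independent of $\Omega^{(i)}$, except with probability $2n^{-4}$. For the first bound we use $R=\sigma^2=2B\rho/\theta$. For the second we use $R=\sqrt{2B}\rho\|\boldsymbol Z\|_F/\theta$ and $\sigma^2=\rho\|\boldsymbol Z\|_F^2/\theta$.

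Put $\boldsymbol Z_0=\boldsymbol U\boldsymbol V^{\mathsf H}$, $\boldsymbol Z_i=\mathcal P(\mathcal I-\mathcal R_i)\boldsymbol Z_{i-1}$ and $\boldsymbol Y=\sum_{i=1}^{\ell_0}\mathcal R_i\boldsymbol Z_{i-1}$. By a union bound, w.h.p. (14) holds with $\boldsymbol Z=\boldsymbol Z_{i-1}$ for all $i$ and all iterations $j$. This event does not involve the noise or the estimates. On it, $\|\boldsymbol Z_i\|_F\le2^{-i}\sqrt B$, and so
$$\mathcal Q\boldsymbol Y=\boldsymbol Y,\qquad\|\mathcal P\boldsymbol Y-\boldsymbol Z_0\|_F\le n^{-2},\qquad\|\mathcal P^\perp\boldsymbol Y\|\le\tfrac12,\qquad\|\boldsymbol Y\|_F\le2\sqrt n.$$

Let $\boldsymbol E=\hat{\boldsymbol X}-\boldsymbol M$, so that $\|\mathcal Q\boldsymbol E\|_F\le2n\delta$. Since $\mathcal R_1\preceq\mathcal Q/\theta$ and $\theta\ge2/n$, (14) implies
$$\|\mathcal P\boldsymbol E\|_F\le\sqrt n\,\big(\|\mathcal Q\boldsymbol E\|_F+\|\mathcal P^\perp\boldsymbol E\|_*\big).$$
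Optimality and the subgradient inequality give
$$0\ge\operatorname{Re}\langle\boldsymbol Z_0,\boldsymbol E\rangle+\|\mathcal P^\perp\boldsymbol E\|_*\ge\tfrac12\|\mathcal P^\perp\boldsymbol E\|_*-2\sqrt n\|\mathcal Q\boldsymbol E\|_F-n^{-2}\|\mathcal P\boldsymbol E\|_F.$$
Together these yield $\|\boldsymbol E\|_F\le Cn^2\delta$. Since $w_p\ge c$ for $0\le p\le D$,
$$\|\hat{\boldsymbol H}-\boldsymbol H\|\le\delta_1,\qquad H_{pq}:=\sum_{k\text{ active}}b_k\zeta_k^{t_c+p+q}.\tag{15}$$

**4) The roots.** By the definition of $\boldsymbol Q$,
$$\|\boldsymbol Q(z)\|=\max_{u\ne0,\ \deg u\le D}\frac{|u(z)|}{(\|u\|^2+\delta_1^{-2}\|\hat{\boldsymbol H}u\|^2)^{1/2}}.$$
If no node is active, the choice $u=1$ and (15) show that no root is accepted, as required.

Otherwise, let $\zeta_k$ be the active node nearest to $z\in\mathbb A$, and take $u=(\,\cdot-\zeta_k)u_z$. Then $\boldsymbol Hu=0$, so (13) and (15) give
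$$\|\boldsymbol Q(z)\|\ge e^{-o(\lambda)}|z-\zeta_k|.\tag{16}$$

Now let $k\in S_j$, so that $|\zeta_k|\ge1$. For every $u$ we have $u_{\zeta_k}^{\mathsf T}\boldsymbol Hu=b_k\zeta_k^{t_c}u(\zeta_k)$. Hence
$$|u(\zeta_k)|\le e^{o(\lambda)}\big(\|\hat{\boldsymbol H}u\|+\delta_1\|u\|\big),$$
and therefore
$$\|\boldsymbol Q(\zeta_k)\|\le\delta e^{o(\lambda)}.\tag{17}$$

Since $D\Lambda/n=O(\Gamma^{3/10})=o(\lambda)$, the first two derivatives of $\boldsymbol Q$ have norm at most $e^{o(\lambda)}$ on $\mathbb A$. Apply (16) at $z=\zeta_k+e^{-\lambda}$. Taylor's formula and (17) then show that $\|\boldsymbol Q'(\zeta_k)\|\ge e^{-o(\lambda)}$. Thus some entry $Q_i$ satisfies $|Q_i(\zeta_k)/Q_i'(\zeta_k)|\le\delta e^{o(\lambda)}$.

A polynomial $Q_i$ of degree at most $D$ has a root within $D|Q_i(\zeta_k)/Q_i'(\zeta_k)|$ of $\zeta_k$. At this root, $\|\boldsymbol Q\|\le\delta e^{o(\lambda)}$. The root is therefore accepted, because $\gamma_k$ is at least $n^{-3}$ from the ends of its layer.

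Conversely, (16) places every accepted root within $\delta e^{\lambda+o(\lambda)}$ of an active node. By the first condition in (5), that node belongs to $S_j$. The separation of the nodes shows that exactly one root is kept for each $k\in S_j$. The resulting error in $\omega_k$ is at most $\delta e^{2\lambda}\le e^{-J_1\lambda}$. ∎

### C. Proof of Proposition 3

Write $\epsilon_k=\omega_k-\hat\omega_k$ for the errors before the update. We claim that every $k$ in layers $1,\dots,j$ satisfies
$$|\epsilon_k|\le e^{-3\lambda},\qquad e^{\chi(\gamma_k)}|\epsilon_k|^2\le e^{\chi(j\lambda)}.\tag{18}$$

In layers up to $j-1-J_1$, we have $\chi((j-1)\lambda)-\chi(\gamma_k)\le-\eta J_1\lambda\le-5\lambda$. So (P$_{j-1}$) gives the first bound, and also
$$e^{\chi(\gamma_k)}|\epsilon_k|^2\le e^{\chi((j-1)\lambda)-\lambda}\le e^{\chi(j\lambda)}.$$
The remaining layers still hold their detected values. There $|\epsilon_k|\le e^{-J_1\lambda}$ and $\chi(\gamma_k)\le\chi(j\lambda)+(J_1+1)\lambda$, which proves (18).

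Evaluate (6) at $\alpha_k=b_k$ and $\beta_k=b_k\epsilon_k$. Each weighted residual consists of three kinds of terms:

- Taylor remainders, each at most $C|b_k|e^{\chi(\gamma_k)}|\epsilon_k|^2$;
- undetected components, each at most $|b_k|e^{\chi(\gamma_k)}$ with $\gamma_k\ge j\lambda$;
- noise, at most $e^{\varphi(y)}\nu\le\nu$.

By (18), the residual vector has norm at most $e^{\chi(j\lambda)+o(\lambda)}$.

Divide the two columns of the weighted system that belong to component $k$ by $e^{\psi(\gamma_k)}$. They then differ entrywise from $v_k$ and $yv_k$ by at most $2e^{-3\lambda}$. By Proposition 1, the resulting matrix has smallest singular value at least $e^{-\lambda}/2$. The solution of (6) therefore satisfies
$$\max\{|\alpha_k-b_k|,|\beta_k-b_k\epsilon_k|\}\le e^{\lambda+o(\lambda)+\chi(j\lambda)-\chi(\gamma_k)}.$$
In layers up to $j-J_1$, the right side is at most $e^{-3\lambda}$, so $|\alpha_k|\ge n^{-\kappa}/2$. Finally,
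$$\Big|\frac{\beta_k}{\alpha_k}-\epsilon_k\Big|\le\frac{|\beta_k-b_k\epsilon_k|+|\epsilon_k||\alpha_k-b_k|}{|\alpha_k|},$$
which gives (P$_j$). ∎

### D. Proof of Theorem 1

Work on the events of Propositions 1 and 2. Let $j_*$ be the last iteration. Since $\lambda=o(\Gamma)$,
$$\chi((J+J_1)\lambda)\ge-(1-\eta)\big(\Gamma+(J_1+1)\lambda\big)\ge-\Gamma\ge\log\nu.$$
Thus $j_*\ge J+J_1$. By maximality, $\chi(j_*\lambda)\le\log\nu+\lambda$.

Property (P$_0$) is vacuous, and so is (D$_j$) for $j>J$. By induction, Propositions 2 and 3 give (D$_j$) and (P$_j$) for every $j\le j_*$. In particular, every component is found exactly once.

Since $\chi(\gamma_k)\ge-(1-\eta)\Gamma$, property (P$_{j_*}$) bounds all parameter errors by $\nu e^{3\lambda+(1-\eta)\Gamma}$. The error in $x_t$ is at most $Crn^\kappa$ times this number. Both bounds are below $e^\Gamma\nu$. ∎

### E. Proofs of Theorem 2 and Proposition 4

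For Theorem 2, the parameters $(b_k,z_k)_{k\le r}$ have a density on $\mathbb C^{2r}$. Consider the polynomial map from these parameters to the entries indexed by $\Omega\cup\{t\}$. Enlarge this index set to $2r$ distinct nonnegative integers. The Jacobian determinant of the enlarged map is
$$\prod_k(b_k/z_k)\cdot\det[z_k^a,\ az_k^a]_{a,k}.$$
The last determinant is a nonzero polynomial, by the highest-monomial argument of Section VII-A.

The original map is therefore a submersion almost everywhere, so $(\boldsymbol x_\Omega,x_t)$ has a density. The graph of a measurable function has Lebesgue measure zero, which proves the theorem. ∎

For Proposition 4, w.h.p. at least $0.4r/\kappa$ components have $\gamma_k\ge\Gamma/2$. Also, w.h.p. fewer than $0.4r/\kappa$ samples lie in $[0,n/(10\kappa))$, because their expected number is at most $0.3r/\kappa+1$.

Hence some $\boldsymbol d$ with $\|\boldsymbol d\|_\infty=1$, supported on these components, generates a signal that vanishes at all those samples. At every later time, each of its terms has modulus at most $e^{-\Gamma/(20\kappa)}$. ∎
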